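# The number of KKT points of the sigmoid approximation to probabilistic constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The sigmoid approximation of a sampled probabilistic constraint is nonconvex, and methods such as sequential convex approximation only find its KKT points. This paper counts those points, identifying any that have the same objective and constraint values. For smooth convex constraints there can be infinitely many, even with two scenarios. Suppose, however, that the constraints are convex and Lipschitz and contain an additive random term whose density has bounded variation. Then, with $N$ scenarios and $d$ variables, the expected number of KKT points, averaged over the risk level, is $O(N^{d-1})$, uniformly in the smoothing parameter $\mu$. For a linear objective on a polytope and $C^2$ convex constraints with a Gaussian affine perturbation, we determine the worst-case order of this average. For $d\ge2$, large $N$ and small $\mu$, it is

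$$\big(\min\{N,\mu^{-1}\}+\sqrt{N\mu}\,\big)^{d-1}.$$

The lower bound holds even for strict local minimizers. The order is smallest at $\mu\asymp N^{-1/3}$, where it equals $N^{(d-1)/3}$.

**Keywords:** Probabilistic constraints; Sigmoid function; KKT points; Smoothing parameter; Area formula

## 1 Introduction

Decisions in production, finance and engineering often have to meet uncertain requirements with a prescribed reliability. The standard model is

$$\min_{x\in X}h(x)\quad\text{s.t.}\quad \Pr\{c(x,\xi)>0\}\le\alpha, \tag{PCOP}$$

where $X\subset\mathbb R^d$, $h$ and $c(\cdot,\xi)$ are convex. Joint constraints are included by taking $c$ to be their maximum.

The model originates with Charnes et al. [1] and Miller and Wagner [2]. Its feasible set need not be convex, and it is usually treated by convex restriction [3], sampling [4], or sequential convex approximation (SCA) [5].

Ren et al. [6] replace the indicator of violation by the sigmoid $\psi(z)=(1+e^{-z/\mu})^{-1}$. With independent samples $\xi_1,\dots,\xi_N$ and $c_l=c(\cdot,\xi_l)$, the problem that is actually solved is

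$$\min_{x\in X}h(x)\quad\text{s.t.}\quad F(x):=\sum_{l=1}^N\psi(c_l(x))\le N\alpha. \tag{$P_{N,\mu}$}$$

Their global guarantee for SCA requires a single KKT point, or a single one better than the starting point. They also raise the question of how to choose $\mu$. It is therefore natural to ask how many KKT points there are, and how this number depends on $\mu$.

Peña-Ordieres et al. [7] observed that sampling creates artificial local minima and that smoothing helps numerically. Cui et al. [8] showed by example that an approximation can create bad local minima of its own. For unsmoothed linear constraints, Clarkson [9] bounded the number of local minima that violate few constraints. For sigmoids of affine functions, Khovanskii's theory [10] bounds the number of nondegenerate KKT points by $2^{O(N^2)}$. Lezeau and Lotz [11] obtained $O(N^d)$ for the related Gauss-map degree, provided the weights lie in a bounded part of a fixed lattice. None of these bounds applies to sigmoids of general convex functions.

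We count in expectation over the sample and on average over $\alpha$. There are two main results.

- **A bound for every $\mu$ (Theorem 2.2).** For convex Lipschitz constraints with an additive random term whose density has bounded variation, the count is $O(N^{d-1})$. The constant does not depend on $\mu$, on $h$, on curvature, or on the number of joint constraints.
- **The exact order in $N$ and $\mu$ (Theorems 2.6 and 3.3).** For a linear objective on a polytope and $C^2$ convex constraints with a Gaussian affine perturbation, the worst-case order is $(\min\{N,\mu^{-1}\}+\sqrt{N\mu})^{d-1}$ when $d\ge2$, $N$ is large and $\mu$ is small.

The use of random data to avoid worst-case behavior follows smoothed analysis [12]. The closest counting arguments are those of Bürgisser et al. [13] for random fewnomials and of Hanin and Rolnick [14] for piecewise linear networks with random biases. Those arguments rely on algebraic or piecewise linear structure, which we replace by convex duality. The second result uses the Kac–Rice method [15], which has also been used to count modes of kernel density estimates [16]. The scale $N^{-1/3}$ is familiar from cube root asymptotics [17].

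Section 2 proves the upper bounds. Section 3 shows that the randomness cannot be dropped and proves the matching lower bound. Section 4 concludes.

## 2 Materials and methods

### 2.1 A bound for every smoothing parameter

#### 2.1.1 KKT points of the sampled problem

The function $\psi'$ is even, has integral one, and has nonzero derivative away from the origin. Moreover,

$$\frac{e^{-|z|/\mu}}{4\mu}\le\psi'(z)\le\frac{e^{-|z|/\mu}}{\mu},\qquad |\psi''|\le\frac{\psi'}{\mu}. \tag{1}$$

All functions of $\xi$ are assumed measurable.

**Assumption 1** The set $X$ is compact and convex, with diameter $D$. The functions $h$ and $c(\cdot,\xi)$ are finite and convex on a neighborhood of $X$.

**Assumption 2** We have $\xi=(\zeta,\eta)$ and $c(x,\xi)=g(x,\zeta)-\eta$, where $g(\cdot,\zeta)$ is $L(\zeta)$-Lipschitz on $X$. Given $\zeta$, the scalar $\eta$ has a density with total variation $V(\zeta)$, and

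$$\Lambda:=D\,\big(E[L(\zeta)^dV(\zeta)^d]\big)^{1/d}<\infty .$$

A bounded unimodal density has total variation equal to twice its supremum. Assumption 2 covers joint constraints with a nondegenerate Gaussian right-hand side: take $\eta$ to be the mean of its components and put their differences into $\zeta$.

Put $w_l=\psi'(c_l(x))$. The Clarke subdifferential [18] of $F$ is $\partial F(x)=\sum_lw_l\partial c_l(x)$. Hence $x$ is a KKT point of $(P_{N,\mu})$ with a positive multiplier exactly when $F(x)=N\alpha$ and, for some $t>0$,

$$x\in\arg\min_{x'\in X}\Big\{t\,h(x')+\sum_lw_lc_l(x')\Big\}. \tag{2}$$

KKT points with multiplier zero minimize $h$ on all of $X$. They are global solutions, and we leave them out.

We identify KKT points at which $h,c_1,\dots,c_N$ take the same values. By (2), the class of $x$ is the convex set

$$\{x'\in X:h(x')\le h(x),\ c_l(x')\le c_l(x)\text{ for all }l\}.$$

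It is a single point if $h$ is strictly convex or if $x$ is a strict local minimizer. Let $\mathcal K(\alpha)$ be the number of classes.

Stationary points of $F$ on $X$ satisfy (2) with $t=0$. We identify them according to the values $c_1,\dots,c_N$, and write $\mathcal S$ for the number of classes. The symbols $\mathcal K_A(\alpha)$ and $\mathcal S_A$ count only classes that meet a set $A$.

#### 2.1.2 Counting the KKT points

The following local estimate involves neither $\mu$ nor the dimension.

**Proposition 2.1** *Suppose that Assumptions 1 and 2 hold, and condition on $\zeta_1,\dots,\zeta_N$. Let $A\subset X$ be closed, let $\delta_l$ be the oscillation of $g_l=g(\cdot,\zeta_l)$ on $A$, and put $V_l=V(\zeta_l)$ and $\kappa=\sum_l\delta_lV_l$. Then*

$$\int_0^1E\,\mathcal K_A(\alpha)\,d\alpha\le\frac{\kappa e^{2\kappa}}{2N},\qquad E\,\mathcal S_A\le e^{2\kappa}.$$

*Proof* Let $\rho_l$ be the right-continuous density of $\eta_l$. Let $U_l\supset g_l(A)$ be an interval of length $\delta_l$, and put $\bar\rho_l(v)=\sup_{u\in U_l}\rho_l(u-v)$. Then

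$$\bar\rho_l\le V_l/2,\qquad\int\bar\rho_l\le1+\delta_lV_l. \tag{3}$$

The second inequality holds because the variation of $\rho_l$ on $U_l-v$ integrates over $v$ to $\delta_lV_l$.

*Step 1: a rectifiable set containing all KKT data.* For $v\in\mathbb R^N$, write $w_l=\psi'(v_l)$. Let $\Gamma$ consist of all $(t,v,u_0,u)$ such that $t>0$ and

$$(u_0,u)=(h(x),g_1(x),\dots,g_N(x))$$

for some $x\in A$ that minimizes $th+\sum_l w_lg_l$ over $X$. This set does not depend on $\eta$.

Any two of its points satisfy

$$\langle(t,w)-(t',w'),\ (u_0,u)-(u_0',u')\rangle\le0.$$

Thus $(t,w,u_0,u)$ is a Lipschitz function of $(t,w)-(u_0,u)\in\mathbb R^{N+1}$. This is Minty's parametrization [19]. Once each $v_l$ is specified to be negative, zero or positive, $v$ is a locally Lipschitz function of $w$. Hence $\Gamma$ is countably $(N+1)$-rectifiable.

Put $S=\sum_l\psi(v_l)$. Each class counted by $\mathcal K_A(\alpha)$ gives a point of $\Gamma$ with $u-v=\eta$ and $S=N\alpha$, and different classes give different points. The area formula [20, §3.2] gives

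$$N\int_0^1E\,\mathcal K_A(\alpha)\,d\alpha\le\int_\Gamma\prod_l\rho_l(u_l-v_l)\ \Big|\bigwedge_ld(u_l-v_l)\wedge dS\Big|. \tag{4}$$

*Step 2: the Jacobian.* Freeze the coefficients $(t,w)$ at a point of $\Gamma$. The linear function $tu_0+\sum_l w_lu_l$ attains its minimum over $\Gamma$ at that point. Consequently $t\,du_0+\sum_l w_l\,du_l=0$ on almost every tangent plane. It follows that

$$dS=\sum_lw_l\,dv_l=-t\,du_0-\sum_lw_l\,d(u_l-v_l).$$

The Jacobian in (4) is therefore at most

$$\sum_{I\subset\{1,\dots,N\}}t\,|du_0\wedge du_I\wedge dv_{I^c}|. \tag{5}$$

*Step 3: the fibers.* Fix $I$ and define

$$W(u_0,u_I;w_{I^c})=\min\Big\{\sum_{l\notin I}w_lg_l(x):x\in X,\ h(x)\le u_0,\ g_i(x)\le u_i\ (i\in I)\Big\}.$$

This function is convex in $(u_0,u_I)$ and concave in $w_{I^c}$. At a point of $\Gamma$, the minimizing property of $x$ shows that:

- $W=\sum_{l\notin I}w_lu_l$;
- $-(t,w_I)$ is a subgradient of $W$ in $(u_0,u_I)$;
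- $u_{I^c}$ is a supergradient of $W$ in $w_{I^c}$.

Convex functions are differentiable almost everywhere on their domains, and preimages of null sets under $\psi'$ are null. Thus, for almost every $(u_0,u_I,v_{I^c})$, the values $t,w_I,u_{I^c}$ are uniquely determined, and $t=-\partial W/\partial u_0$. Only the signs of the $v_i$, $i\in I$, remain free. Almost every fiber of the projection onto $(u_0,u_I,v_{I^c})$ therefore has at most $2^{|I|}$ points.

Now fix $(u_I,v_{I^c})$. The function $W$ is nonincreasing in $u_0$. At any two values of $u_0$ that occur in $\Gamma$, its values are attained at points of $A$. Integrating over the values that occur gives

$$\int t\,du_0\le\sum_{j\notin I}\psi'(v_j)\delta_j. \tag{6}$$

*Step 4: integration.* Apply the area formula to the projection in Step 3. In (4), bound $\rho_i$ by $V_i/2$ for $i\in I$, and bound $\rho_l(u_l-v_l)$ by $\bar\rho_l(v_l)$ for $l\notin I$. The variable $u_I$ lies in a box of volume $\prod_{i\in I}\delta_i$, and $\int\psi'\bar\rho_j\le V_j/2$. By (3) and (6), the term $I$ of (5) contributes at most

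$$\frac\kappa2\prod_{i\in I}\delta_iV_i\prod_{l\notin I}(1+\delta_lV_l).$$

The sum over $I$ equals $\frac\kappa2\prod_l(1+2\delta_lV_l)\le\frac\kappa2e^{2\kappa}$. This proves the first inequality.

For the second, delete $t,u_0,h$ and $S$ throughout. The set $\Gamma$ is then countably $N$-rectifiable, and the Jacobian is at most $\sum_I|du_I\wedge dv_{I^c}|$. The fibers have the same bound. Step 4 gives the same products without the factor $\kappa/2$. □

**Theorem 2.2** *Suppose that Assumptions 1 and 2 hold. Then, for every $N$ and every $\mu>0$,*

$$\int_0^1E\,\mathcal K(\alpha)\,d\alpha\le\frac d{4N}\Big(e+\frac{8eN\Lambda}d\Big)^d,\qquad E\,\mathcal S\le\Big(e+\frac{8eN\Lambda}d\Big)^d.$$

*Proof* Condition on the $\zeta_l$ and put $B=\sum_lL(\zeta_l)V(\zeta_l)$. If $B>0$, cover $X$ by at most $(1+4D/r)^d$ closed subsets of diameter at most $r=d/(2B)$. If $B=0$, use $X$ itself. Each set has $\kappa\le d/2$.

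Sum the bounds of Proposition 2.1 over these sets. Then take expectations, using Minkowski's inequality in the form $(E[(DB)^d])^{1/d}\le N\Lambda$. □

The bound on $\mathcal S$ involves no averaging over $\alpha$. Applied to $X\cap\{h\le\nu\}$, it covers the problem of minimizing smoothed risk under any fixed cost budget $\nu$.

**Corollary 2.3** *Suppose that Assumptions 1 and 2 hold.*

*(i) The expected number of connected components of the feasible set of $(P_{N,\mu})$, averaged over $\alpha$, is at most $1+\frac d{4N}(e+8eN\Lambda/d)^d$.*

*(ii) Suppose that $g(\cdot,\zeta)$ is affine with gradient of norm at most $L$, and that $V(\zeta)\le V$. Then, in every dimension, both quantities in Theorem 2.2 are at most*

$$\exp\big(C(NDLV)^{2/3}(\log2N)^{1/3}\big),$$

*where $C$ is an absolute constant.*

*Proof* (i) The feasible set does not depend on $h$, so take $h$ strictly convex. Each component contains a minimizer of $h$ on that component.

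Almost surely $\mathcal S<\infty$, so only finitely many $\alpha$ are stationary values of $F/N$. At any other level, each boundary point of the constraint has a feasible descent direction for $F$, and the Clarke implicit function argument [18] makes the feasible set locally connected. The minimizers above are then local minimizers of $(P_{N,\mu})$. By the Fritz John conditions [18], each is either the unique minimizer of $h$ on $X$ or is counted by $\mathcal K(\alpha)$.

(ii) The dual Sudakov inequality [21, §3.3] covers a Euclidean ball of radius $D$ by $\exp(C(D\,E\|G\|/\delta)^2)$ balls of radius $\delta$ in any seminorm. Here $G$ is a standard Gaussian vector.

Use the seminorm $\|x\|=\max_l|\langle\nabla g_l,x\rangle|$, for which $E\|G\|\le L\sqrt{2\log2N}$. Each covering set has $\kappa\le2N\delta V$. Choose $\delta^3=D^2L^2\log(2N)/(NV)$ and apply Proposition 2.1. □

### 2.2 Dependence on the smoothing parameter

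To measure the benefit of smoothing, we let the constraint gradients have a random component as well.

**Assumption 3** The set $X$ is a $d$-dimensional polytope, $d\ge2$, and $h$ is linear and nonconstant. The constraint is

$$c(x,\xi)=g(x,\zeta)+\langle a,x\rangle-\eta,$$

where $(a,\eta)$ is standard normal in $\mathbb R^{d+1}$ and independent of $\zeta$. The function $g(\cdot,\zeta)$ is convex and $C^2$ near $X$, and $|g|\le L$, $|\nabla g|\le L$ on $X$.

No bound on $\nabla^2g$ is assumed. Assumption 3 implies Assumptions 1 and 2, with $a$ included in $\zeta$. Below, constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $X,h,L$, but not on $N$, $\mu$ or $x$.

Fix $x\in X$ and put $s=\sqrt{1+|x|^2}$. Let $\mathcal G$ be the $\sigma$-field generated by all $\zeta_l$ and $c_l(x)$. Given $\mathcal G$, the gradients $\nabla c_l(x)$ are independent Gaussian vectors, with

$$\text{mean}\quad\nabla g_l+\frac{c_l-g_l}{s^2}\,x,\qquad\text{covariance}\quad I-\frac{xx^T}{s^2}. \tag{7}$$

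The eigenvalues of this covariance lie in $[s^{-2},1]$.

Consider a face $Q$ of $X$, of dimension $n+1$, on which $h$ is nonconstant. Choose orthonormal coordinates $(x_1,y)$ on $Q$ such that $h$ is an increasing function of $x_1$ alone. Every KKT point in the relative interior of $Q$ satisfies $\nabla_yF=0$ and $\partial_1F<0$.

Given $\mathcal G$, the vector $\nabla_yF=\sum_l w_l\nabla_yc_l$ is Gaussian with covariance $\asymp|w|^2I$, where $|w|$ is the Euclidean norm. Write $f_{\mathcal G}$ for its density, and define

$$E[Y;\nabla_yF=0]:=E\big[f_{\mathcal G}(0)\,E(Y\mid\mathcal G,\nabla_yF=0)\big].$$

**Lemma 2.4** *Let $\mathcal B$ be a Borel condition on $(F,\nabla F,\nabla^2F)$ at $x$. Under Assumption 3,*

$$\int_0^1E\,\#\{x\in\operatorname{ri}Q:F=N\alpha,\ \nabla_yF=0,\ \mathcal B\}\,d\alpha=\frac1N\int_QE\big[\mathbf 1_{\mathcal B}\,|\partial_1F\det\nabla_y^2F|;\nabla_yF=0\big]dx. \tag{8}$$

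*Proof* This is the Kac–Rice formula [15], integrated over the level. Fix the $\zeta_l$ and write $\omega=(a_l,\eta_l)_l$. With the values $c_l(x)$ held fixed, $\nabla_yF$ is a surjective affine function of the gradients. Hence $\{(x,\omega):\nabla_yF=0\}$ is a $C^1$ manifold that projects submersively onto $x$.

Apply the area formula to its map $(x,\omega)\mapsto(F,\omega)$, and the coarea formula to its projection onto $x$. On this manifold, the Jacobian of $x\mapsto(F,\nabla_yF)$ is $\partial_1F\det\nabla_y^2F$, which gives (8). □

**Lemma 2.5** *Let $Y$ be a polynomial of degree at most $q$ in a Gaussian vector. Let $Z\in\mathbb R^n$ be an affine function of that vector, with nonsingular covariance $\Sigma$ and density $f_Z$. Put $\tau=|\Sigma^{-1/2}EZ|$. Then*

$$E(Y^2\mid Z=0)^{1/2}\le C_{q,n}(1+\tau)^q(EY^2)^{1/2},\qquad f_Z(0)\,E(|Y|\mid Z=0)\le\frac{C_{q,n}(EY^2)^{1/2}}{\sqrt{\det\Sigma}}.$$

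*Proof* Expand $Y$ in normalized Hermite polynomials of $\Sigma^{-1/2}(Z-EZ)$. The coefficients are independent of $Z$ and have $L^2$ norms at most $(EY^2)^{1/2}$. Evaluation at $Z=0$ gives the first inequality. The second follows because $(1+\tau)^qe^{-\tau^2/2}$ is bounded. □

**Theorem 2.6** *Suppose that Assumption 3 holds. Then, for $N\ge1$ and $0<\mu\le1$,*

$$\int_0^1E\,\mathcal K(\alpha)\,d\alpha\lesssim\big(\min\{N,\mu^{-1}\}+\sqrt{N\mu}\,\big)^{d-1}.$$

*Proof* If $N\mu$ is bounded by a constant, this follows from Theorem 2.2. Assume from now on that $N\mu$ exceeds a sufficiently large constant, and condition on the $\zeta_l$.

A KKT point on a face where $h$ is constant is a stationary point of $F$ on that face. By Theorem 2.2, such points almost surely occur at only finitely many levels. It remains to bound (8) on every other face.

*Step 1: expansion of the determinant.* Write

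$$\nabla_y^2F=\sum_lw_lH_l+R,\qquad H_l=\nabla_y^2g_l\succeq0,\qquad R=\sum_l\psi''(c_l)\nabla_yc_l\nabla_yc_l^T.$$

Expand the determinant in mixed discriminants, which are multilinear and monotone on positive semidefinite matrices. Writing $R=(R+\|R\|I)-\|R\|I$ gives

$$|\det\nabla_y^2F|\lesssim\sum_{j=0}^n\ \sum_{\mathbf l\in\{1,\dots,N\}^j}w_{\mathbf l}\,\|R\|^{n-j}\Delta_{\mathbf l}(x), \tag{9}$$

where

$$w_{\mathbf l}=w_{l_1}\cdots w_{l_j},\qquad\Delta_{\mathbf l}=\det(I+H_{l_1}+\dots+H_{l_j}).$$

On each slice $x_1=\text{const}$, the map $y\mapsto y+\sum_i\nabla_yg_{l_i}$ is injective and has bounded image. Its Jacobian is $\Delta_{\mathbf l}$, so

$$\int_Q\Delta_{\mathbf l}\,dx\lesssim1. \tag{10}$$

For each fixed $k\ge1$, (1) gives $Ew_l^k\asymp\mu^{1-k}$. Grouping tuples by their number of distinct entries and using $N\mu\ge1$, we obtain

$$\sum_{\mathbf l}\sup_xEw_{\mathbf l}\lesssim N^j. \tag{11}$$

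*Step 2: moment estimates.* Fix $x$ and $\mathbf l$, and let $E_{\mathbf l}$ denote expectation with density $w_{\mathbf l}/Ew_{\mathbf l}$. The scenarios remain independent, and at most $n$ of them change their law. For those scenarios, $c_l$ and $\nabla c_l$ still have bounded moments of every fixed order.

For an unchanged scenario, the summands of $\partial_1F$ and $R$ have bounded means. For $R$, this follows by integrating $\psi''$ by parts against the Gaussian density of $c_l$, using (7). Their $q$th absolute moments are $O(\mu^{1-q})$ and $O(\mu^{1-2q})$, respectively.

Rosenthal's inequality [22] bounds the $L^q$ norm of a sum of independent centered variables $Y_l$, for $q\ge2$, by a constant times $(\sum EY_l^2)^{1/2}+(\sum E|Y_l|^q)^{1/q}$. Since $N\mu\ge1$, it yields

$$(E_{\mathbf l}|\partial_1F|^q)^{1/q}\lesssim N,\qquad(E_{\mathbf l}\|R\|^q)^{1/q}\lesssim N+\sqrt{N/\mu^3}. \tag{12}$$

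We also need

$$E_{\mathbf l}|w|^{-2n}\lesssim(N/\mu)^{-n}. \tag{13}$$

There is a constant $b>0$ such that every unchanged scenario satisfies $\Pr\{|c_l|>u\}\le e^{-bu}$ for all $u\ge0$. Decrease $b$ if necessary. By Chernoff's bound, outside an event of probability at most $e^{-bN\mu}$, at least $bN\mu$ scenarios have $|c_l|\le\mu$. In that case $|w|^2\gtrsim N/\mu$.

On the exceptional event, use $|w|\ge e^{-M}/(4\mu)$, where $M=\min_l|c_l|/\mu$. We have $\Pr\{M>u\}\le e^{-bN\mu u/2}$, so $E_{\mathbf l}e^{4nM}\le2$ when $N\mu$ is large. By Cauchy–Schwarz, the exceptional event contributes $O(\mu^{2n}e^{-bN\mu/2})$. This proves (13).

*Step 3: conclusion.* Given $\mathcal G$, the product $\partial_1F\det\nabla_y^2F$ is a polynomial of degree at most $2n+1$ in the Gaussian gradients. Apply Lemma 2.5 to it, and then use (9). By Hölder's inequality, (12) and (13), the integrand on the right of (8), including the factor $1/N$, is at most a constant times

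$$(N/\mu)^{-n/2}\sum_{j=0}^n\big(N+\sqrt{N/\mu^3}\big)^{n-j}\sum_{\mathbf l}\Delta_{\mathbf l}(x)\,Ew_{\mathbf l}.$$

Equations (10) and (11) bound its integral by a constant times $(\sqrt{N\mu}+\mu^{-1})^n$. There are finitely many faces, and $n\le d-1$. □

## 3 Results and discussion

The first example shows that smoothness and convexity alone give no finite bound, even after averaging over $\alpha$.

*Example 3.1* Let $d=N=2$, $h=x_1$ and $X=[-b,b]^2$. Write $\sigma(z)=(1+e^{-z})^{-1}$ and $\phi(y)=e^{-1/y^2}\sin(1/y)$, with $\phi(0)=0$. Define

$$c_1=\mu(2+x_2),\qquad c_2=\mu\,\sigma^{-1}\big(\tfrac32-2x_1+2\phi(x_2)-\sigma(2+x_2)\big).$$

For small $b$, the argument of $\sigma^{-1}$ is convex, because $\sigma''(2)<0$ and $\phi''(0)=0$. It takes values in $(1/2,1)$, where $\sigma^{-1}$ is increasing and convex. Both constraints are therefore smooth and convex.

The smoothed constraint is $x_1\ge\frac34-\alpha+\phi(x_2)$. It gives infinitely many strict local minimizers for every $\alpha$ near $3/4$.

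The next family attains the bound in Theorem 2.6 within any prescribed range of risk levels.

*Example 3.2* Let $X$ and $h$ be as in Assumption 3. After a rotation and a rescaling of the objective, take $h=x_1$ and write $x=(x_1,y)$.

Fix an open interval $J\subset(0,1)$ with midpoint $\alpha_0$, and choose $\theta\in(\alpha_0,\min\{1,2\alpha_0\})$. Put $r=\min\{1,(N\mu)^{-1/2}\}$ and

$$p(x)=\alpha_0-\beta x_1+\beta r^2\sum_{j=2}^d\cos(x_j/r).$$

Let $g=g^*$ with probability $\theta$, and let $g\equiv-L_0$ otherwise. We choose $g^*$ so that $EF=Np$.

Let $\Phi$ be the normal distribution function and $\Upsilon$ a standard logistic variable, and set $\Psi_\mu(g,s)=E\,\Phi((g+\mu\Upsilon)/s)$. The required equation is

$$\theta\,\Psi_\mu(g^*(x),s(x))+(1-\theta)\,\Psi_\mu(-L_0,s(x))=p(x),\qquad s(x)=\sqrt{1+|x|^2}.$$

At $\mu=\beta=0$ and $L_0=\infty$, its solution is $\Phi^{-1}(\alpha_0/\theta)\,s(x)$. This function is strongly convex near $X$, since $\alpha_0/\theta\in(1/2,1)$.

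The $C^2$ norm of $p-\alpha_0$ is $O(\beta)$, uniformly in $r$. By the implicit function theorem, we can therefore fix a small $\beta>0$ and a large $L_0$ so that $g^*$ is convex and uniformly bounded in $C^2$ for all sufficiently small $\mu$. We also take $\beta$ small enough that $p(X)$ lies in the middle half of $J$. Assumption 3 then holds with $L$ depending only on $X,h,J$.

Let $\mathcal M(\alpha)\le\mathcal K(\alpha)$ be the number of KKT points that are strict local minimizers.

**Theorem 3.3** *For every $X,h$ as in Assumption 3 and every open interval $J\subset(0,1)$, there are $N_0$ and $\mu_0>0$ with the following property. For all $N\ge N_0$ and $0<\mu\le\mu_0$, the instance in Example 3.2, which depends on $N$ and $\mu$, satisfies*

$$\int_JE\,\mathcal M(\alpha)\,d\alpha\gtrsim\big(\min\{N,\mu^{-1}\}+\sqrt{N\mu}\,\big)^{d-1}.$$

*The constant depends only on $X,h,J$.*

*Proof* Put $n=d-1$ and $m=N\mu$. Let $\mathcal B$ be the condition

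$$F/N\in J,\qquad\partial_1F<0,\qquad\nabla_y^2F\succ0.$$

An interior point satisfying $\mathcal B$ and $\nabla_yF=0$ is a KKT point and a strict local minimizer at level $F/N$. Indeed, the feasible set is locally the epigraph of a function of $y$ with a nondegenerate minimum there.

It suffices to bound from below the integrand of (8),

$$\mathcal I(x)=N^{-1}E\big[\mathbf 1_{\mathcal B}\,|\partial_1F\det\nabla_y^2F|;\nabla_yF=0\big].$$

*Case 1: $m\ge m_0$, where $m_0$ is a large constant.* Restrict to points with $\cos(x_j/r)\le-1/2$ for every $j\ge2$. They form a subset of $X$ whose volume is bounded below. At these points,

$$\partial_1p=-\beta,\qquad|\nabla_yp|\lesssim m^{-1/2},\qquad\nabla_y^2p\succeq\tfrac\beta2I.$$

We change the sampling law slightly to make the Hessian positive definite. Let $\chi$ equal $1$ on $[-2\mu,-\mu]$, equal $-1$ on $[\mu,2\mu]$, and vanish elsewhere. Evaluate it at $c(x,\xi)$.

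The functions $\chi$ and $\chi\psi'$ are odd, and $\chi\psi''\gtrsim\mu^{-2}$ on the support of $\chi$. The density of $c$, and its product with $E(\nabla c\mid c)$, are uniformly Lipschitz near zero. Also, $E(\nabla_yc\nabla_yc^T\mid c)\gtrsim I$ by (7), and $\nabla^2g$ is bounded. For small $\mu$, these facts give

$$E\chi=O(\mu^2),\qquad E[\chi\psi(c)]=O(\mu),\qquad E[\chi\psi'(c)\nabla c]=O(\mu),$$

$$E\big[\chi\,\nabla_y^2(\psi\circ c)\big]\gtrsim\mu^{-1}I.$$

Let $T$ be a large constant and put $\varepsilon=T/\sqrt m$. Take $m_0\ge4T^2$ and $\mu_0\le1/T$. Multiply the law of each scenario by $(1+\varepsilon\chi)/(1+\varepsilon E\chi)$, and call the resulting product law $\tilde P$. This change is $\mathcal G$-measurable, so (7) remains valid.

With constants independent of $T$, we have

$$\tilde EF=Np+O(N\mu),\qquad|\tilde E\nabla_yF|\lesssim\frac{\sqrt m}\mu,\qquad\tilde E\,\partial_1F\le-\frac{\beta N}2+O\Big(\frac N{\sqrt m}\Big),$$

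$$\tilde E\,\nabla_y^2F\gtrsim\Big(N+\frac{T\sqrt m}{\mu^2}\Big)I.$$

By (1), the standard deviations of $F$, $\nabla F$ and $\nabla_y^2F$ are respectively $O(\sqrt N)$, $O(\sqrt m/\mu)$ and $O(\sqrt m/\mu^2)$. The variable $|w|^2$ has mean $\asymp m/\mu^2$ and relative variance $O(1/m)$.

Chebyshev's and Markov's inequalities now give an event $\mathcal E\in\mathcal G$, with $\tilde P(\mathcal E)\ge1/2$, on which the following hold:

- $F/N\in J$ and $|w|\asymp\sqrt m/\mu$.
- The conditional mean of $\nabla F$ is within $O(\sqrt m/\mu)$ of its $\tilde P$-mean.
- The conditional mean of $\nabla_y^2F$ is within $O(\sqrt m/\mu^2)$ of its $\tilde P$-mean, and its conditional standard deviation is $O(\sqrt m/\mu^2)$.

On $\mathcal E$, the standardized mean of $\nabla_yF$ is bounded independently of $T$. Hence $f_{\mathcal G}(0)\gtrsim(\sqrt m/\mu)^{-n}$. By Lemma 2.5, conditioning further on $\nabla_yF=0$ increases the $L^2$ deviations of $\partial_1F$ and $\nabla_y^2F$ from their $\mathcal G$-conditional means by at most a constant factor.

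Choose $T$ large, then $m_0$ large and $\mu_0$ small. With conditional probability at least $1/2$, we then have

$$-\partial_1F\gtrsim N,\qquad\nabla_y^2F\gtrsim(N+\sqrt m/\mu^2)I.$$

To return to the original law, note that

$$E(d\tilde P/dP)^2\le(1+C\varepsilon^2\mu)^N\le e^{CT^2}.$$

Cauchy–Schwarz gives $P(\mathcal E)\ge e^{-CT^2}/4$. Since $T$ is now fixed,

$$\mathcal I(x)\gtrsim\Big(\frac{N+\sqrt m/\mu^2}{\sqrt m/\mu}\Big)^n=(\sqrt m+\mu^{-1})^n.$$

*Case 2: $m<m_0$.* Let $T'>2$ be another large constant. Consider the event on which exactly $d$ scenarios have $c_l(x)\in[-2\mu,-\mu]$, all the others have $|c_l(x)|>T'\mu$, and

$$\sum_{\text{others}}w_l(1+c_l^2)\le e^{-T'/2}/\mu,\qquad F/N\in J. \tag{14}$$

This event has probability $\gtrsim m^d$. To see this, first choose the $d$ scenarios, which contributes a factor $\asymp\binom Nd\mu^d$. The others all avoid $[-T'\mu,T'\mu]$ with probability bounded below, because $\mu<m_0/N$. Conditional on this, the sum in (14) has mean $O(m_0e^{-T'}/\mu)$, while $F/N$ concentrates at $p(x)$. Thus (14) has conditional probability at least $1/2$ for large $T'$ and $N$.

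Given such a value of $\mathcal G$, the $d$ selected scenarios have $w_l\asymp\mu^{-1}$ and $\psi''(c_l)\asymp\mu^{-2}$. By (1), (7) and (14), the other scenarios contribute $O(e^{-T'/2}/\mu)$ to $\nabla F$ and $O(e^{-T'/2}/\mu^2)$ to $R$, with conditional probability at least $1/2$.

Require this event. Also require that all $d$ selected derivatives $\partial_1c_l$ lie in $[-2,-1]$, and that the first $n$ selected vectors $\nabla_yc_l$ lie within $1/(10n)$ of the $n$ coordinate vectors. By (7), these requirements have probability bounded below.

The equation $\nabla_yF=0$ now determines the last selected vector $\nabla_yc_l$. That vector is bounded, so its Gaussian density is bounded below. Integrating it out contributes a factor $w_l^{-n}\gtrsim\mu^n$.

For sufficiently large $T'$, these requirements give $-\partial_1F\gtrsim\mu^{-1}$ and $\nabla_y^2F\succeq R\gtrsim\mu^{-2}I$. Consequently, for every $x$,

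$$\mathcal I(x)\gtrsim N^{-1}m^d\,\mu^{-1}\mu^{-2n}\mu^n=N^{d-1}.$$

Integration over $x$ completes both cases. □

Table 1 combines Theorems 2.6 and 3.3.

**Table 1** Worst-case order of $\int_0^1E\,\mathcal K(\alpha)\,d\alpha$ under Assumption 3, for fixed sufficiently large $L$ and $N\ge N_0$

| Smoothing parameter | Order |
|---|---|
| $\mu\le N^{-1}$ | $N^{d-1}$ |
| $N^{-1}\le\mu\le N^{-1/3}$ | $\mu^{-(d-1)}$ |
| $N^{-1/3}\le\mu\le\mu_0$ | $(N\mu)^{(d-1)/2}$ |

The first row shows that the exponent in Theorem 2.2 is optimal. In the second row, increasing $\mu$ removes local minima caused by sampling.

In the third row, the sampled gradient has error of order $(N\mu)^{-1/2}$. This is accurate enough to resolve small oscillations of the underlying smoothed probability function, which convexity of the constraints does not exclude. Further smoothing therefore increases the worst-case count.

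## 4 Conclusions

Convexity of the constraints does not by itself limit the number of KKT points of the sigmoid approximation. With Lipschitz constraints and an additive random term whose density has bounded variation, the expected number, averaged over risk levels, is $O(N^{d-1})$ for every $\mu$. Under Assumption 3, its worst-case order is determined for all small $\mu$ and is minimized at $\mu\asymp N^{-1/3}$.

The bounds on $\mathcal K$ are averages over $\alpha$. We have not proved them at each individual risk level, nor established the sharp dependence on $\mu$ outside the Gaussian model. The choice $\mu\asymp N^{-1/3}$ concerns the worst-case number of KKT points and need not minimize statistical error.
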